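# The total sacrifice in interactive convex multiobjective optimisation: tight bounds through nested convex body chasing

Claude

*Autonomous unpublished manuscript*

## Abstract

An interactive trade-off method leads a decision maker (DM) along the efficient frontier, sacrificing some objectives in order to improve others. This paper determines, up to an absolute constant, how much has to be sacrificed in total in the worst case. The attainable set is assumed convex, the unknown utility function is continuously differentiable, increasing and quasiconcave, and the DM answers exactly. For $k$ objectives, an algorithm is given which stays on the weakly efficient frontier, never lowers the utility, and reaches an $\varepsilon$-best solution along a path of length $O(\sqrt k\,d+\varepsilon)$, where $d$ is the initial distance to the best compromise solution. If every objective has range at most one and $\varepsilon\le 1$, the total sacrifice is $O(k^{3/2})$ and the number of interactions is $k^2\,\mathrm{polylog}(k/\varepsilon)$. A linear example shows that every procedure which learns preferences only where it travels must sacrifice $\Omega(k^{3/2})$ when $\varepsilon\le 1/(42\sqrt k)$. The main step is a multiscale construction which chases nested convex sets in Euclidean space with the optimal competitive ratio $O(\sqrt k)$, improving the earlier $O(\sqrt{k\log k})$. The bounds concern movement and interactions, not computing time.

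*Keywords:* Multiobjective optimisation; Interactive methods; Marginal rates of substitution; Convex body chasing

## 1. Introduction

At an efficient solution, an objective can be improved only if another is given up. Trade-off methods therefore ask the DM for a long series of concessions, many of which are later reversed. The reluctance of decision makers to make such concessions has motivated whole families of methods [14]. It is natural to ask how much of this sacrifice is unavoidable when the preferences are not known in advance.

Several methods use marginal rates of substitution (MRS) as local preference information. The method of Geoffrion et al. [7] and the gradient projection method of Yang [21] aim to improve the utility at each step. The latter also keeps to the efficient frontier, and announces in a local region which objectives will be sacrificed and by how much. The accumulated sacrifice is not bounded in [21]. Even for steepest ascent curves without constraints, the general length bounds in [8,13] are at least exponential in the dimension. Cutting plane methods [18] retain all earlier answers but, as observed in [21], do not tell the DM beforehand what must be given up. Recent complexity results for preference-based optimisation, such as [16], count questions rather than concessions.

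The question is related to nested convex body chasing. There, shrinking convex sets in $\mathbb R^k$ are revealed one by one, and a point must be kept in the current set with little total movement. No rule can guarantee less than $\sqrt k$ times the movement needed with hindsight [6]. A finite ratio was obtained in [2] and the ratio $O(k\log k)$ in [1]. The best earlier bound known to me is $O(\sqrt{k\log k})$, due to Bubeck et al. [4], who follow a Gaussian-weighted centroid. The non-nested problem is treated in [17].

This paper shows that the optimal ratio for nested sets is $\Theta(\sqrt k)$. It also shows that the same ratio governs the interactive problem, under the convexity and exactness assumptions of Section 2. Staying on the weakly efficient frontier and improving the utility throughout cost only a constant factor. With objectives of unit range and a small enough tolerance, the average objective must in the worst case be sacrificed $\Theta(\sqrt k)$ times over.

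Some ingredients are borrowed. Gaussian weights and transport estimates come from [4]. Searching from the incumbent towards a centre is related to [5], and displaying a direction as a curve on the frontier to [10]. Lazy randomised updates appear in online learning [9], and potentials at many scales in contextual search [12]. The iterated smoothing has the form of the Parisi recursion [19]. The new element is a delayed update which passes a path from one scale to the next while adding very little to its length.

Section 2 reduces the interactive problem to the choice of reference points. Section 3 develops the multiscale search and proves the chasing theorem. Section 4 gives the interactive algorithm, and Section 5 the example establishing its optimality.

## 2. The decision model and trade-off curves

### 2.1. The problem and the total sacrifice

Consider the problem
$$\max\ F(X)=[f_1(X)\ \cdots\ f_k(X)]^{\mathrm T}\quad\text{s.t.}\quad X\in\Omega, \tag{1}$$
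with $k\ge2$ and $F(\Omega)$ compact. The set of attainable objective levels,
$$Y=\{y\in\mathbb R^k\mid y\le F(X)\text{ for some }X\in\Omega\},$$
is assumed convex. This holds if $\Omega$ is convex and the $f_i$ are concave. Its boundary $\partial Y$ is the *weakly efficient frontier*.

The utility function $u:\mathbb R^k\to\mathbb R$ is continuously differentiable and quasiconcave, with positive partial derivatives. The MRS at $y$ provide a positive multiple $\sigma(y)$ of $\nabla u(y)$. Quasiconcavity gives
$$u(x)\ge u(y)\ \Longrightarrow\ \sigma(y)\cdot(x-y)\ge0. \tag{2}$$
A *best compromise solution* maximises $u$ on $Y$. A point $y\in Y$ is *$\varepsilon$-best* if $u(y)\ge u(F(X)-\varepsilon\mathbf 1)$ for every $X\in\Omega$, where $\mathbf 1$ is the vector of ones.

A procedure generates a continuous path in $Y$ from an efficient point $y^0\in F(\Omega)$. The path is parametrised by arc length and is constant after termination. Its *total sacrifice* $S$ is the sum of the negative variations of its $k$ coordinates. Thus
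$$S\le\sqrt k\times\text{Euclidean length}. \tag{3}$$
A procedure is *local* if every initial part of its path is unchanged when $u$ is replaced by a utility function agreeing with $u$ on an open set containing that part.

Throughout, $|\cdot|$ is the Euclidean norm, $B_R$ is the closed ball of radius $R$ about the origin, and $C$ is an absolute constant whose value may change.

### 2.2. Trade-off curves in a local region

Let $y\in\partial Y$ be the current point and $c\in Y$ a *reference point*. Put $v^+=(c-y)_+$ and $v^-=(y-c)_+$, where positive parts are taken componentwise. The objectives with $v_i^+>0$ are to be improved, and $v^-$ lists the permissible sacrifices. For a step size $\alpha\in[0,1]$, define
$$\theta(\alpha)=\min\{\theta\ge0\mid y+\alpha v^+-\theta v^-\in Y\},\qquad y(\alpha)=y+\alpha v^+-\theta(\alpha)v^-. \tag{4}$$

In one *interaction*, the DM follows this curve up to the first $\alpha^*$ at which
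$$\sigma(y(\alpha^*))\cdot(c-y(\alpha^*))\le0, \tag{5}$$
that is, until moving towards $c$ offers no marginal gain. The DM then states the MRS there. As in [21], an interaction thus consists of one step size and one vector of MRS.

**Lemma 1.** *The step size $\alpha^*$ exists, the curve lies in $\partial Y$, and $u$ increases along it up to $\alpha^*$. Successive interactions from $y^0$ with reference points $c_0,\dots,c_T\in Y$ produce a path of length at most*
$$\sqrt2\Big(|c_0-y^0|+\sum_{t=1}^T|c_t-c_{t-1}|\Big).$$

**Proof.** Since $Y$ is closed and convex, $0\le\theta(\alpha)\le\alpha$, and $\theta$ is convex and lower semicontinuous. It is therefore continuous and nondecreasing.

Suppose $y(\alpha)$ were interior to $Y$. If $\theta(\alpha)>0$, this would contradict minimality. If $\theta(\alpha)=0$, then $y\le y(\alpha)$ would be interior too. Hence $y(\alpha)\in\partial Y$.

As $y(1)\ge c$, condition (5) holds at $\alpha=1$, so $\alpha^*$ exists by continuity. Every coordinate of $y(\alpha)$ is concave. For $0<\alpha<\alpha^*$, its right derivative therefore satisfies
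$$y'(\alpha)\ge\frac{y(1)-y(\alpha)}{1-\alpha}\ge\frac{c-y(\alpha)}{1-\alpha}.$$
So the right derivative of $u(y(\alpha))$ is positive.

Let $\Psi=|(c-y)_+|+|(y-c)_+|$. The length of one interaction is at most $\alpha^*|v^+|+\theta(\alpha^*)|v^-|$, which is exactly the decrease of $\Psi$. Moving the reference point by $w$ increases $\Psi$ by at most $|w_+|+|(-w)_+|\le\sqrt2|w|$. Since $\Psi\ge0$, the bound follows. □

## 3. Multiscale search for reference points

### 3.1. Gaussian smoothing of penalty functions

A function is *$\beta$-smooth* if its gradient is $\beta$-Lipschitz. Let $P\le P'$ be convex and $\beta$-smooth, and put $\Delta=P'-P$. Then $0\le\Delta(x+w)\le\Delta(x)+\nabla\Delta(x)\cdot w+\beta|w|^2/2$ for all $w$. Hence $|\nabla\Delta|^2\le2\beta\Delta$, and
$$\big|\sqrt{\Delta(x)}-\sqrt{\Delta(x')}\big|\le\sqrt{\beta/2}\,|x-x'|. \tag{6}$$

A *penalty* is either a finite convex function $P\ge0$, or the function equal to $0$ on a convex body and $+\infty$ outside it. Given $s,\tau>0$ and a standard Gaussian vector $Z$, define
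$$\bar P(q)=-\tau\log\mathbb E\,e^{-P(q+sZ)/\tau},\qquad \pi_q(dx)\propto e^{-P(x)/\tau-|x-q|^2/(2s^2)}dx. \tag{7}$$

The probability measure $\pi_q$ is strongly log-concave. It satisfies the logarithmic Sobolev and Poincaré inequalities [3,11]
$$\mathrm{Ent}(h^2)\le2s^2\,\mathbb E|\nabla h|^2,\qquad \mathrm{Var}(h)\le s^2\,\mathbb E|\nabla h|^2, \tag{8}$$
where $\mathrm{Ent}(g)=\mathbb E[g\log(g/\mathbb Eg)]$. Consequently [11], for 1-Lipschitz $h$ and real $\lambda$,
$$\mathbb E\,e^{\lambda(h-\mathbb Eh)}\le e^{\lambda^2s^2/2}. \tag{9}$$

Let $W(\pi,\pi')$ be the least expected distance in a coupling of $\pi$ and $\pi'$. It equals the supremum of $\mathbb E_{\pi'}h-\mathbb E_\pi h$ over 1-Lipschitz $h$. An optimal coupling can be selected measurably as a function of the two measures [20, Chapter 5].

**Lemma 2.** *Let $P\le P'$ be penalties with measures $\pi_q,\pi_q'$, and put $\eta=(\bar P'(q)-\bar P(q))/\tau\ge0$.*

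*(i) $\bar P$ is nonnegative, convex and $\tau/s^2$-smooth.*

*(ii) $W(\pi_q,\pi_{q'})\le|q-q'|$.*

*(iii) $W(\pi_q,\pi'_q)\le s\sqrt{2\eta}$. Also $W(\pi_q,\pi'_q)\le2s(\lambda\eta+e^{-\lambda^2/2})$ for every $\lambda\ge1$.*

*(iv) If $P,P'$ are $\kappa\tau/s^2$-smooth and $\eta\le e^{-\kappa}/2$, then $\mathbb E_{\pi_q}(P'-P)\le7\tau\eta$.*

**Proof.** Rescale so that $s=\tau=1$.

(i) Nonnegativity is clear. The Hessian of $\bar P$ is $I-\mathrm{Cov}(\pi_q)$, which lies between $0$ and $I$ by (8).

(ii) For 1-Lipschitz $h$, the derivative of $\mathbb E_{\pi_q}h$ with respect to $q$ in direction $w$ is $\mathrm{Cov}(h,w\cdot x)$. By (8), this is at most $|w|$.

(iii) Put $\Delta=P'-P$ on the support of $\pi_q$, and $g=1-e^{-\Delta}\in[0,1]$. With expectations under $\pi_q$,
$$d\pi_q'/d\pi_q=e^\eta(1-g),\qquad \mathbb Eg=1-e^{-\eta}\le\eta.$$
Let $h$ be 1-Lipschitz with $\mathbb Eh=0$. Jensen's inequality and (9) give $\lambda\mathbb E_{\pi_q'}h\le\eta+\lambda^2/2$ for all $\lambda>0$. This proves the first bound, and also the second when $\eta\ge1/2$. For $\eta<1/2$,
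$$\mathbb E_{\pi_q'}h=e^\eta\,\mathbb E(-hg)\le2\big(\lambda\,\mathbb Eg+\mathbb E(-h-\lambda)_+\big)\le2(\lambda\eta+e^{-\lambda^2/2}),$$
where the last step integrates the Gaussian tail bound implied by (9).

(iv) Since $\min(\Delta,1)\le1.6g$, both $\mathbb E\min(\Delta,1)$ and $a=\pi_q(\Delta>1)$ are at most $1.6\eta\le e^{-\kappa}$. We may assume $a>0$. The function $h=(\sqrt\Delta-1)_+$ vanishes outside a set of measure $a$. Jensen's inequality, (8) and (6) yield
$$\log(1/a)\,\mathbb Eh^2\le\mathrm{Ent}(h^2)\le\kappa a.$$
Hence $\mathbb Eh^2\le a$. Finally, $\Delta\le\min(\Delta,1)+1_{\{\Delta>1\}}+2h^2$, so $\mathbb E\Delta\le1.6\eta+3a\le7\eta$. □

### 3.2. Delayed search at one scale

A *growing family* consists of finite penalties $P_t$, $t\ge0$, such that $P_t(x)$ is continuous and nondecreasing in $t$. All families below are deterministic.

A *search path* $p(t)$ is right-continuous and piecewise constant, with finitely many jumps in bounded time. Its *length* $\Lambda(p)$ on $[0,T]$ is the sum of its jump lengths. Its *charge* $A(p;P)$ is the sum of $P_{t''}(x)-P_{t'}(x)$ over the intervals $[t',t'')\subseteq[0,T]$ on which it rests at a point $x$. A construction is *online* if its output up to time $t$ depends only on its inputs up to time $t$ and on independent random numbers.

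The next lemma turns a path for the smoothed family into a path for the original family. The coefficient of $\Lambda(q)$ in the resulting length bound tends to one as $\delta\to0$.

**Lemma 3.** *Let $P_t$ be a growing family of $\kappa\tau/s^2$-smooth penalties, let $0<\delta\le e^{-\kappa}/12$, and put $\lambda=\sqrt{2\log(1/\delta)}$. From any search path $q$, a random search path $p$ can be constructed online with the following properties. On each interval $[0,T]$, with*
$$b=\frac s\tau A(q;\bar P)+\sqrt\delta\,\Lambda(q)+s\delta,$$
*we have*
$$\frac s\tau\,\mathbb EA(p;P)\le42b,\qquad \mathbb E\Lambda(p)\le\Lambda(q)+14\lambda b. \tag{10}$$
*Moreover, for every $x$ and $t$,*
$$\mathbb E|p(t)-x|\le|q(t)-x|+s\Big(1+\sqrt k+\sqrt{2\bar P_t(x)/\tau}\Big). \tag{11}$$

**Proof.** Take $s=\tau=1$, and write $\pi_{t,q}$ for the measure (7) belonging to $P_t$.

Divide time into phases, starting at $0$. A phase starting at $t_0$ ends at the first $t_1$ such that, on $(t_0,t_1]$, either the charge of $q$ for $\bar P$ is at least $\delta$ or its length is at least $\sqrt\delta$. The number $N$ of phases started by time $T$ satisfies $\delta N\le b$.

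During a phase, $p$ rests at a random point with law $\pi_{t_0,q(t_0)}$. At $t_1$ it jumps according to an optimal coupling with $\pi_{t_1,q(t_1)}$. The phases do not depend on these random choices, so the stated laws are maintained.

Fix a phase and put $\Delta_t=\bar P_t-\bar P_{t_0}$. Let $A_t$ and $\Lambda_t$ be the charge and length of $q$ on $(t_0,t]$. We claim that
$$\sqrt{\Delta_t(q(t))}\le\sqrt{A_t}+\Lambda_t/\sqrt2.$$
At a jump of $q$, this is preserved by (6) and Lemma 2(i). While $q$ rests, $\Delta_t(q(t))$ and $A_t$ increase by the same amount $a$. The claim is then preserved because $(\sqrt A+l)^2+a\le(\sqrt{A+a}+l)^2$ for $l\ge0$.

For $t<t_1$ we have $A_t\le\delta$ and $\Lambda_t\le\sqrt\delta$. A further use of (6) gives
$$\Delta_t(q(t_0))\le(1+\sqrt2)^2\delta\le6\delta.$$
By continuity this also holds at $t_1$.

Lemma 2(iv) now bounds the expected charge of $p$ in the phase by $42\delta$. By Lemma 2(ii) and (iii), its expected final jump is at most
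$$|q(t_1)-q(t_0)|+2(6\lambda\delta+\delta)\le|q(t_1)-q(t_0)|+14\lambda\delta.$$
Summing over the phases proves (10).

For (11), let $t_0$ start the phase containing $t$, so that $|q(t)-q(t_0)|\le1$. Lemma 2(ii) compares $\pi_{t_0,q(t_0)}$ with $\pi_{t_0,x}$. Lemma 2(iii), applied to the penalties $0\le P_{t_0}$, puts the latter within distance $\sqrt{2\bar P_t(x)}$ of the law of $x+Z$. Since $\mathbb E|Z|\le\sqrt k$, (11) follows. □

### 3.3. Combination of the scales

Given $R>0$, define
$$s_j=\frac R{\sqrt k}\,2^{-9j},\qquad\tau_j=\frac R{\sqrt k}\,2^{-j},\qquad\beta_j=\frac{\tau_j}{s_j^2}. \tag{12}$$

**Theorem 1.** *For each integer $J\ge0$, there is an online construction of a random search path $p$ for any growing family of $\beta_J$-smooth penalties, with the following property. If $P_T(x^*)\le4R\sqrt k$ for some $x^*\in B_R$, then on $[0,T]$,*
$$\mathbb E\Lambda(p)\le CR\sqrt k,\qquad\frac{s_J}{\tau_J}\,\mathbb EA(p;P)\le C2^{-J}R\sqrt k,\qquad\mathbb E|p(t)|\le CR. \tag{13}$$
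*The constant is independent of $J$, $T$ and $k$.*

**Proof.** Put $\kappa=\beta_{j+1}/\beta_j=2^{17}$, $\delta_j=64^{-j}e^{-\kappa}/12$ and $\lambda_j=\sqrt{2\log(1/\delta_j)}$. Then $14\lambda_j\sqrt{\delta_j}\le1$.

Let $P^J=P$. For $j=J-1,\dots,0$, obtain $P^j$ from $P^{j+1}$ by (7) with parameters $s_j,\tau_j$. Each $P^j$ is a growing family of $\beta_j$-smooth penalties. Start with $p^0\equiv0$, obtain $p^{j+1}$ from $p^j$ by Lemma 3 with $\delta_j$ and fresh random numbers, and let $p=p^J$.

By Jensen's inequality and smoothness,
$$P_T^j(x^*)\le\mathbb EP_T^{j+1}(x^*+s_jZ)\le P_T^{j+1}(x^*)+\kappa k\tau_j/2.$$
Hence
$$P_T^j(x^*)\le(4+\kappa)R\sqrt k\quad\text{for all }j. \tag{14}$$

Write $\Lambda_j=\mathbb E\Lambda(p^j)$ and
$$b_j=\frac{s_j}{\tau_j}\,\mathbb EA(p^j;P^j)+\sqrt{\delta_j}\,\Lambda_j+s_j\delta_j.$$
By (6), $A(p^0;P^0)\le P_T^0(0)\le2P_T^0(x^*)+\beta_0R^2$. Since $\Lambda_0=0$, this gives $b_0\le CR\sqrt k$.

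Apply (10) conditionally on $p^j$. We obtain $\Lambda_{j+1}\le\Lambda_j+14\lambda_jb_j$. The ratio $s_j/\tau_j$ falls by a factor of $256$ at each scale, so
$$b_{j+1}\le\frac{42}{256}b_j+\frac18\big(\sqrt{\delta_j}\,\Lambda_j+s_j\delta_j\big)+\frac{14\lambda_j\sqrt{\delta_j}}8\,b_j\le\frac{b_j}2.$$
Thus $b_J\le2^{-J}b_0$ and $\Lambda_J\le14b_0\sum_j2^{-j}\lambda_j\le Cb_0$. These are the first two bounds.

By (11) and (14), the step from $j$ to $j+1$ increases $\mathbb E|p^j(t)-x^*|$ by at most $Cs_j\sqrt{2^jk}$. These terms sum to at most $CR$, which gives the third bound. □

Penalties given at integer times will be interpolated linearly. This preserves convexity, smoothness and monotonicity. Let $A^{(t)}$ and $\Lambda^{(t)}$ be the charge and length of $p$ on $(t-1,t]$. Then $A^{(t)}$ is the time average of $P_t-P_{t-1}$ along this part of the path. So the path visits a point $z_t$ with
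$$(P_t-P_{t-1})(z_t)\le A^{(t)},\qquad|p(t-1)-z_t|+|z_t-p(t)|\le\Lambda^{(t)}. \tag{15}$$

**Theorem 2.** *There is a deterministic online rule which, given $c_0=0$ and nonempty closed convex sets $K_1\supseteq K_2\supseteq\cdots$ in $\mathbb R^k$, chooses $c_t\in K_t$ so that*
$$\sum_{t=1}^T|c_t-c_{t-1}|\le C\sqrt k\,\operatorname{dist}(0,K_T)\quad\text{for every }T.$$

**Proof.** First let all the sets lie in $K_0=B_R$. Apply Theorem 1 to $P_t=\frac{\beta_J}2\operatorname{dist}(\cdot,K_t)^2$, which is convex, $\beta_J$-smooth and zero on $K_t$. Let $\Pi_t$ be the projection onto $K_t$, and choose $c_t=\mathbb E\,\Pi_tp(t)\in K_t$ for $t\ge1$.

Projections are 1-Lipschitz, and nesting gives
$$|\Pi_tz-\Pi_{t-1}z|^2\le\operatorname{dist}(z,K_t)^2-\operatorname{dist}(z,K_{t-1})^2.$$
By (15) and the Cauchy–Schwarz inequality, the movement up to time $T$ is at most
$$R+\mathbb E\Lambda(p)+\sqrt{2T\,\mathbb EA(p;P)/\beta_J}.$$
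By (13), the last term tends to zero as $J\to\infty$, uniformly over the sequences of sets. So for each horizon $T$ some rule has movement at most $CR\sqrt k$, with $C$ independent of $T$.

A rule assigns a point of the last set to each finite nested sequence. The rules therefore form a compact product space. Those satisfying the bound up to horizon $T$ form a nonempty closed subset, decreasing in $T$. Hence one rule satisfies it for all $T$.

In general, remain at $0$ while $0\in K_t$. Afterwards let $R$ be the least integer power of two with $R\ge\operatorname{dist}(0,K_t)$. Run the rule on $K_t\cap B_R$, restarting from the origin whenever $R$ changes. The radii used up to time $T$ sum to at most $4\operatorname{dist}(0,K_T)$. □

**Remark 1.** The order $\sqrt k$ is optimal by the example of [6]. Fix the coordinates of $[-1,1]^k$ one at a time, each at the endpoint farther from the current point. This forces movement $k$, while the final vertex is at distance $\sqrt k$. The same example and comparison of norms show that the optimal ratio in $\ell_p$ is $\Theta(k^{1-1/p})$ for all $2\le p\le\infty$.

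## 4. The interactive algorithm

### 4.1. Reference points and trade-off cuts

The rule of Theorem 2 may choose boundary points, where a cut removes nothing. For rapid termination, projections are replaced by Gaussian-weighted centroids.

**Theorem 3.** *Let $R>0$ and $\ell\ge\max(1,\frac12\log k)$. There is a deterministic online rule choosing $c_t\in K_t$ for convex bodies $B_R\supseteq K_0\supseteq K_1\supseteq\cdots$, with the following property. Suppose that $\operatorname{vol}K_T\ge R^ke^{-k\ell}$, and that for $t=1,\dots,T$ there is $\sigma_t\ne0$ with*
$$K_t\subseteq\{x\mid\sigma_t\cdot(x-c_{t-1})\ge0\}. \tag{16}$$
*Then $T\le Ck^2\ell^{27}$ and $\sum_{t=1}^T|c_t-c_{t-1}|\le CR\sqrt k$.*

**Proof.** Let $J=\lceil\log_2\ell\rceil$, $s=s_J$ and $\tau=\tau_J$, so that $1\le R/s\le C\sqrt k\,\ell^9$. Put
$$P_t(z)=-\tau\log\Pr(z+sZ\in K_t).$$
By Lemma 2(i), these are $\beta_J$-smooth penalties. Let $\mu_{t,z}$ be the law of $z+sZ$ conditioned on $K_t$, and let $m_t(z)$ be its mean. With $p$ from Theorem 1, choose
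$$c_t=\mathbb E\,m_t(p(t)).$$
This point is deterministic. So the sets do not depend on the random numbers, even if they are chosen in response to the $c_t$.

(a) *Applicability of Theorem 1.* Take $x^*\in K_T$, and shrink $K_T$ towards $x^*$ by the factor $s/R$. The result lies in $K_T$, is within distance $2s$ of $x^*$, and has volume at least $s^ke^{-k\ell}$. Hence
$$P_T(x^*)\le\tau(k\ell+k+2)\le4R\sqrt k,$$
and (13) holds.

(b) *Each cut removes some mass.* Fix $t$, put $h(x)=\sigma_t\cdot(x-c_{t-1})$, and let $w>0$ be the difference between the maximum and minimum of $h$ on $K_{t-1}$. For a point $z$, write
$$H=\mathbb E_{\mu_{t-1,z}}|h|,\qquad \Phi=(|z|+R)^2/(2s^2).$$
Choose $x_0\in K_{t-1}$ with $|h(x_0)|\ge w/2$. The slab $U=\{x\in K_{t-1}\mid |h(x)|\le4H\}$ has $\mu_{t-1,z}$-measure at least $3/4$.

Consider the map $x\mapsto(1-a)x+ax_0$ with $a=1/(2(k+\Phi))$. By convexity, it increases $|x-z|^2/(2s^2)$ by at most $a\Phi$. The image of $U$ therefore has measure at least $\frac34(1-a)^ke^{-a\Phi}\ge\frac38$, and must meet $U$. It follows that $aw/2\le8H$, that is,
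$$H\ge\frac w{32(k+\Phi)}. \tag{17}$$

Let $\nu=\mathbb E\,\mu_{t-1,p(t-1)}$. By (13) and Markov's inequality, $|p(t-1)|\le CR$ with probability at least $1/2$. So (17) gives $\mathbb E_\nu|h|\ge w/(Ck\ell^{18})$. On the other hand $\mathbb E_\nu h=0$, whence $\mathbb E_\nu|h|\le2w\,\nu(h<0)$. By (16),
$$\nu(K_{t-1}\setminus K_t)\ge\frac1{Ck\ell^{18}}. \tag{18}$$

(c) *The number of cuts.* Put $\eta_t=(P_t-P_{t-1})(p(t-1))/\tau$. The left side of (18) equals $\mathbb E(1-e^{-\eta_t})$. By (6) and (15), $\eta_t\le2A^{(t)}/\tau+(\Lambda^{(t)}/s)^2$. Therefore
$$1-e^{-\eta_t}\le\min(\eta_t,1)\le2A^{(t)}/\tau+\Lambda^{(t)}/s.$$
By (13), the expectations sum to at most $CR\sqrt k/s\le Ck\ell^9$. Together with (18), this gives $T\le Ck^2\ell^{27}$.

(d) *The movement.* The distance between two means is at most the distance $W$ between the measures. Lemma 2(ii), Lemma 2(iii) and (15) thus give
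$$|m_t(p(t))-m_{t-1}(p(t-1))|\le\Lambda^{(t)}+2\lambda\frac s\tau A^{(t)}+2se^{-\lambda^2/2}.$$
Take $\lambda=\sqrt{2\log(T+2)}$. By (c), $\lambda\le C\sqrt\ell\le C2^J$. Taking expectations, summing and using (13) completes the proof. □

### 4.2. The algorithm and its convergence properties

Translate the objectives so that $y^0=0$. Let $D$ be a known number with $F(\Omega)\subseteq B_D$, and let $0<\varepsilon\le D$.

*Step 1.* Set $y=0$, $K=Y$, $R=\varepsilon/\sqrt k$ and $\ell=\log(4D\sqrt k/\varepsilon)$. Start the rule of Theorem 3.

*Step 2.* While $K\cap B_{R/2}=\emptyset$, double $R$. If $R$ has changed, restart the rule with the new radius.

*Step 3.* If $\operatorname{vol}(K\cap B_R)<R^ke^{-k\ell}$, return $y$ and stop.

*Step 4.* Give $K\cap B_R$ to the rule and obtain a reference point $c$.

*Step 5.* Announce the permissible sacrifices $(y-c)_+$. Carry out one interaction along the curve (4), and replace $y$ by $y(\alpha^*)$.

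*Step 6.* Replace $K$ by $\{x\in K\mid\sigma(y)\cdot(x-y)\ge0\}$, and go to Step 2.

**Theorem 4.** *Under the assumptions of Section 2.1, let $d$ be the distance from $y^0$ to the nearest best compromise solution. The algorithm is a local procedure which stays in $\partial Y$ and never lowers the utility. It returns an $\varepsilon$-best point after at most $Ck^2\ell^{28}$ interactions, along a path of length at most*
$$C(\sqrt k\,d+\varepsilon).$$
*If every objective has range at most one on $\Omega$ and $\varepsilon\le1$, one may take $D=\sqrt k$, and the total sacrifice is at most $Ck^{3/2}$.*

**Proof.** Only MRS at visited points are used, so the procedure is local. Lemma 1 gives weak efficiency and monotonicity. By (2), $K$ always contains every point of $Y$ whose utility is at least the current one.

In particular, $K$ contains the best compromise solutions. So $R$ is doubled only when $R<2d$, and
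$$R\le\max(\varepsilon/\sqrt k,\,4d)\le4D.$$
At most $C\ell$ radii are therefore used.

For a fixed radius, (5) implies (16), and Step 3 ensures the volume condition. Theorem 3 bounds the number of interactions at this radius by $Ck^2\ell^{27}$. It bounds the movement of the reference point by $CR\sqrt k$, and a restart adds at most $2R$. Summing over the radii and applying Lemma 1 proves the bounds on interactions and length. The bound on the sacrifice follows from (3) and $d\le\sqrt k$.

It remains to justify Step 3. Suppose $y$ is not $\varepsilon$-best. Then $u(F(X)-\varepsilon\mathbf 1)>u(y)$ for some $X\in\Omega$, so $K$ contains the cube
$$Q=\{x\mid F(X)-\varepsilon\mathbf 1\le x\le F(X)\}\subseteq B_{2D\sqrt k}.$$
After Step 2 there is $x_0\in K\cap B_{R/2}$. With $a=R/(4D\sqrt k)\le1$, the cube $(1-a)x_0+aQ$ lies in $K\cap B_R$. Its volume is $(a\varepsilon)^k=R^ke^{-k\ell}$, so the algorithm does not stop. □

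**Remark 2.** The intermediate points are weakly efficient objective levels. The returned point $y$ can be replaced by an efficient solution, without further sacrifice, by maximising $\sum_if_i(X)$ subject to $F(X)\ge y$ and $X\in\Omega$. This is the auxiliary problem of [21] with zero decrements.

## 5. A worst-case example

### 5.1. Problem description

Let $n=\lfloor k/2\rfloor$, and consider the linear problem
$$\max\ F(X)=(X,-X)\quad\text{s.t.}\quad X\in\Omega=[-\tfrac12,\tfrac12]^n, \tag{19}$$
with a zero objective appended if $k$ is odd. Start at $y^0=0$. Write $y'$ and $y''$ for the first two blocks of $n$ coordinates of $y$. Note that $\mathbf 1\cdot y\le0$ on $Y$.

We use a standard embedding (see [15]). For some absolute $c_1\in(0,1)$ and $m=\max(1,\lfloor c_1n\rfloor)$, there are $h_1,\dots,h_m\in\{-1,1\}^n$ with
$$\Big\|\sum_iw_ih_i\Big\|_1\ge\frac n3|w|\quad\text{for all }w\in\mathbb R^m. \tag{20}$$
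For $m=1$ this is clear. Otherwise choose the signs at random. For a unit vector $w$, the left side divided by $n$ is an average of $n$ independent subgaussian variables, with mean in $[3^{-1/2},1]$. It is within $0.1$ of its mean except with probability exponentially small in $n$. For small $c_1$, this can hold simultaneously on a $0.1$-net of the sphere with at most $21^m$ points. The average is then at most $1.1/0.9$ on the whole sphere, and hence at least $3^{-1/2}-0.1-0.11/0.9>1/3$.

### 5.2. The lower bound

The argument follows the example in Remark 1, with the successive requests hidden in one fixed utility function.

**Theorem 5.** *There is an absolute $c_2>0$ with the following property. Let $0<\varepsilon\le1/(42\sqrt k)$, and consider a local procedure for (19), possibly randomised, which always ends at an $\varepsilon$-best point. For some smooth concave utility function with positive partial derivatives, its expected total sacrifice is at least $c_2k^{3/2}$. Its expected length is then at least $c_2k\ge c_2\sqrt k\,d$. The procedure need not be monotone or remain on the frontier.*

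**Proof.** We average over a uniformly random $\xi\in\{-1,1\}^m$, so it suffices to treat deterministic procedures. Put $a=\sqrt n/12$ and
$$\zeta_i(y)=\frac{\xi_i\,h_i\cdot(y'-y'')+2\,\mathbf 1\cdot y}a,\qquad u_0(y)=\min_{1\le i\le m}M^{-i}(\zeta_i(y)-2),$$
where $M$ is large in terms of $k$. All coefficients of $\zeta_i$ lie in $[1/a,3/a]$. Let $u$ be the convolution of $u_0$ with a fixed smooth probability density supported in $\{\|y\|_1\le a/12\}$. Each $\zeta_i$ is at most $1/4$ in absolute value on this support. The function $u$ is smooth and concave, with positive partial derivatives.

*The final point.* By the minimax theorem and (20),
$$\max_{X\in\Omega}\min_i\xi_i\,h_i\cdot X=\min_{w\ge0,\ \sum w_i=1}\frac12\Big\|\sum_iw_i\xi_ih_i\Big\|_1\ge\frac{\sqrt n}6.$$
So some $X$ has $\zeta_i(F(X))\ge4$ for all $i$. Since $2k\varepsilon\le a$, all $\zeta_i(F(X)-\varepsilon\mathbf 1)\ge3$, and the utility there is positive. The utility is negative wherever some $\zeta_i\le1$. Hence every $\zeta_i$ exceeds $1$ at the final point.

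*The available information.* Put $t_0=0$. For $i\ge1$, let $t_i$ be the first time at which $\min_{l\le i}\zeta_l(y)\ge1$ or $\|y\|_\infty\ge k^2$. These times are finite and nondecreasing. Up to $t_i$, the path lies in the open set
$$U_i=\Big\{y\ \Big|\ \min_{l\le i}\zeta_l(y)<\tfrac54,\ \|y\|_\infty<k^2+1\Big\}.$$
At every point entering the convolution on $U_i$, one of the first $i$ terms of $u_0$ is below $-M^{-i}/2$. For large $M$, all later terms have absolute value at most $M^{-i}/2$ there. Thus $u$ on $U_i$ does not depend on $\xi_{i+1},\dots,\xi_m$. By locality, neither does the path up to $t_i$.

*The sacrifice.* It follows that $y(t_{i-1})$ is independent of $\xi_i$. As $\mathbf 1\cdot y\le0$, we have $\zeta_i(y(t_{i-1}))\le0$ with probability at least $1/2$. Let $N$ count the indices for which this occurs, so that $\mathbb EN\ge m/2$.

Suppose the path never reaches $\|y\|_\infty=k^2$. Each counted index then forces $\ell_1$-length at least $a/3$ between $t_{i-1}$ and $t_i$. The whole $\ell_1$-length equals $2S+\mathbf 1\cdot y^{\rm final}\le2S$, so $S\ge Na/6$. If the path does reach $\|y\|_\infty=k^2$, some objective has fallen to $-k^2$, and again $S\ge k^2\ge Na/6$.

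Therefore $\mathbb ES\ge m\sqrt n/144\ge c_2k^{3/2}$. The length bound follows from (3) and $d\le\sqrt k$. □

## 6. Concluding remarks

For convex attainable sets and exact answers from a DM with a smooth increasing quasiconcave utility function, learning the preferences locally lengthens the way to the best compromise by a factor $\Theta(\sqrt k)$ in the worst case. With objectives of unit range and $\varepsilon\le1/(42\sqrt k)$, the least worst-case total sacrifice is $\Theta(k^{3/2})$. It does not grow as the tolerance shrinks. This order is attained while announcing each sacrifice in advance, remaining weakly efficient and never lowering the utility. The same construction determines the order of the optimal competitive ratio for chasing nested convex sets.

The constants are large, and no polynomial bound is claimed on the time needed to compute the reference points. Nor is the number of interactions claimed to be optimal. It remains open whether the optimal sacrifice can be combined with $O(k\log(k/\varepsilon))$ interactions.

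## References

[1] C.J. Argue, S. Bubeck, M.B. Cohen, A. Gupta, Y.T. Lee, A nearly-linear bound for chasing nested convex bodies, in: Proceedings of SODA, 2019.

[2] N. Bansal, M. Böhm, M. Eliáš, G. Koumoutsos, S.W. Umboh, Nested convex bodies are chaseable, in: Proceedings of SODA, 2018.

[3] S.G. Bobkov, M. Ledoux, From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities, Geometric and Functional Analysis 10 (2000) 1028–1052.

[4] S. Bubeck, B. Klartag, Y.T. Lee, Y. Li, M. Sellke, Chasing nested convex bodies nearly optimally, in: Proceedings of SODA, 2020.

[5] S. Bubeck, Y.T. Lee, Black-box optimization with a politician, in: Proceedings of ICML, 2016.

[6] J. Friedman, N. Linial, On convex body chasing, Discrete and Computational Geometry 9 (1993) 293–321.

[7] A.M. Geoffrion, J.S. Dyer, A. Feinberg, An interactive approach for multi-criterion optimization, with an application to the operation of an academic department, Management Science 19 (1972) 357–368.

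[8] C. Gupta, S. Balakrishnan, A. Ramdas, Path length bounds for gradient descent and flow, Journal of Machine Learning Research 22 (2021).

[9] A. Kalai, S. Vempala, Efficient algorithms for online decision problems, Journal of Computer and System Sciences 71 (2005) 291–307.

[10] P. Korhonen, J. Laakso, A visual interactive method for solving the multiple criteria problem, European Journal of Operational Research 24 (1986) 277–287.

[11] M. Ledoux, The Concentration of Measure Phenomenon, American Mathematical Society, Providence, 2001.

[12] A. Liu, R. Paes Leme, J. Schneider, Optimal contextual pricing and extensions, in: Proceedings of SODA, 2021.

[13] P. Manselli, C. Pucci, Maximum length of steepest descent curves for quasi-convex functions, Geometriae Dedicata 38 (1991) 211–227.

[14] K. Miettinen, P. Eskelinen, F. Ruiz, M. Luque, NAUTILUS method: An interactive technique in multiobjective optimization based on the nadir point, European Journal of Operational Research 206 (2010) 426–434.

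[15] G. Schechtman, Random embeddings of Euclidean spaces in sequence spaces, Israel Journal of Mathematics 40 (1981) 187–192.

[16] K. Scheinberg, Z. Xiong, Function-free optimization via comparison oracles, arXiv:2604.26867, 2026.

[17] M. Sellke, Chasing convex bodies optimally, in: Proceedings of SODA, 2020.

[18] W.S. Shin, A. Ravindran, A comparative study of interactive tradeoff cutting plane methods for MOMP, European Journal of Operational Research 56 (1992) 380–393.

[19] M. Talagrand, The Parisi formula, Annals of Mathematics 163 (2006) 221–263.

[20] C. Villani, Optimal Transport: Old and New, Springer, Berlin, 2009.

[21] J.B. Yang, Gradient projection and local region search for multiobjective optimisation, European Journal of Operational Research 112 (1999) 432–459.
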